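# Real-time Estimation of Correlated Random Walks on Random Access Channels: How Far Beyond Age?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real-time estimation of $M$ Gaussian random walks with an arbitrary covariance $\Sigma$ over a collision channel. The best oblivious policy has a normalized error of order $\Psi=(\operatorname{tr}\Sigma^{1/2}/M)^2$. We identify a smaller explicit function $\Phi$ of the spectrum that governs non-oblivious policies. For every $M$ and $\Sigma$, every decentralized policy has error at least an absolute constant times $\Phi$, even with unlimited packets and full output feedback. We match this bound up to an absolute constant, with high probability as $M\to\infty$, for factor models with i.i.d. Gaussian loadings and any fixed bounded profile of factor strengths. The matching policy uses shared randomness and acknowledgments that name the sender. We also match the bound as $M\to\infty$ for exponentially correlated sensors on a line, using shared randomness and no feedback. Consequently, the largest gain of non-oblivious over oblivious policies is $\Theta(\log\rho)$, where $\rho=M\operatorname{tr}\Sigma/(\operatorname{tr}\Sigma^{1/2})^2$ measures the redundancy of the sensors. The results determine orders of growth; the constants are large.

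## I. Introduction

### A. Motivation

A sensor that shares a channel can time its transmissions by the age of its last update or by what it has observed. Chen, Liao and Saeedi Bidokhti [1] compared these options for independent random walks with innovation variance $\sigma^2$. Their age-based policy has normalized error $e\sigma^2/2$, and an approximate analysis gives $e\sigma^2/6$ for their error-based thinning policy.

This compares two particular policies. It leaves open how much the best decentralized policy can gain by observing the sources. Moreover, the measurements in a dense network are correlated, a case that [1] lists as open. We address both issues. With correlation, the gain can be arbitrarily large, and it is limited by the spectrum of the covariance matrix.

### B. Related Work

Three lines of work are relevant.

**Signal-aware sampling:** Threshold rules are optimal for a single source [2], [3]. On collision channels, they have been studied for i.i.d. observations [4] and for independent random walks [1]. We are not aware of a converse that covers all decentralized policies for correlated random walks.

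**Correlated sources:** Ramakanth, Tripathi and Modiano [5] study our source model under oblivious scheduling. They bound the error between two weighted ages, which separate when the sources are nearly linearly dependent. Li, Uysal and Skoglund [6] show that age alone does not determine the error when the receiver keeps all samples. In both works the receiver selects the sensor, so a sensor cannot act on an unreported observation.

**Information in the access pattern:** The index of an extreme Gaussian coordinate is an efficient low-rate description [7]. Selecting the largest residual accelerates iterative solvers of Gaussian linear systems by a logarithmic factor [8]. Timing can also carry data [9], as [6] notes in this setting. Our policies use these ideas. The converse is related to sample compression [10], and our analysis of random loadings uses Bolthausen's conditioning technique [11].

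### C. Contributions

Group the eigenvalues of $\Sigma$ into bands $q=0,1,\dots$, where band $q$ spans $2^q$ octaves of the eigenvalue index. Let $s_q$ be its contribution to $\operatorname{tr}\Sigma^{1/2}/M$. We compare
$$\Psi=\Big(\sum_q s_q\Big)^2\qquad\text{and}\qquad\Phi=\sum_q2^{-q}s_q^2 .$$

- As a benchmark, the oblivious optimum lies between $\Psi/2$ and $\Psi$ (Proposition 1).
- Every decentralized policy has error at least $\Phi/50000$, for every $M$ and $\Sigma$ (Theorem 1).
- For Gaussian loadings with any fixed bounded strength profile, the optimum is of order $\Phi$ with high probability as $M\to\infty$, provided acknowledgments name the sender (Theorem 2).
- For exponential correlation with length $\xi$ and $M\to\infty$, the optimum is of order $\sigma^2\ln\xi/\xi$, against $\sigma^2\ln^2\xi/\xi$ for oblivious policies. This needs no feedback (Theorem 3). Hence the largest gain at redundancy $\rho$ is $\Theta(\log\rho)$, already with one-bit collision feedback (Corollary 1).

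Both of our non-oblivious policies use shared randomness. Section II gives the model, and Sections III and IV treat oblivious and non-oblivious policies. Section V removes the feedback, and Section VI concludes.

### D. Notation

$N$ is a standard Gaussian variable, and $\|\cdot\|$ is the Euclidean or operator norm. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. The symbols $o_P$ and $O_P$ refer to bounds in probability as $M\to\infty$.

## II. System Model

Node $i\in\{1,\dots,M\}$ observes coordinate $i$ of
$$X(k+1)=X(k)+W(k),\qquad X(0)=0,$$
where the $W(k)$ are i.i.d. $\mathcal N(0,\Sigma)$ and $\Sigma\neq0$ may be singular. The nodes know the source model, their own indices and the slot number. All randomization comes from a seed that is independent of the sources and shared with the receiver.

In slot $k\ge1$, node $i$ knows $X_i(0),\dots,X_i(k)$ and may transmit. The channel output $H(k)$ is "idle" if no node transmits and "collision" if several do. Otherwise it is the index and packet of the only sender. The estimate $\hat X(k)$ is any function of the seed and $H(1),\dots,H(k-1)$. Following [1], the normalized average estimation error (NAEE) is
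$$L^\pi=\limsup_{K\to\infty}\frac1{M^2K}\sum_{k=1}^K\mathbb E\|X(k)-\hat X(k)\|^2 .$$

We consider its infimum over four nested classes of policies.

- **Collision feedback, $L_c$.** A packet holds one time-stamped sample of its sender's process. After each slot, the nodes learn whether a collision occurred. This is the channel of [1].
- **Oblivious, $\bar L$.** As above, but decisions and sampling times do not depend on source values.
- **Addressed acknowledgments, $L_a$.** As for $L_c$, but the nodes also learn the index of each successful sender.
- **Full feedback, $L_f$.** Packets are arbitrary. A node's decision and packet may depend on the seed, its own observations and all past channel outputs.

Thus $L_f\le L_a\le L_c\le\bar L$.

**Definition 1.** Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\Sigma$. For $m\ge1$ and $q\ge0$, define the octaves and bands
$$A_m=\{l:2^{-m}<l/M\le2^{1-m}\},\qquad B_q=\bigcup_{2^q\le m<2^{q+1}}A_m .$$
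Put $s_q=M^{-1}\sum_{l\in B_q}\sqrt{\lambda_l}$, and define $\Psi(\Sigma)$ and $\Phi(\Sigma)$ as in Section I-C. The *redundancy* is $\rho(\Sigma)=\operatorname{tr}\Sigma/(M\Psi)\in[1,M]$.

For example, $\rho=M/r$ if $\Sigma$ has $r$ nonzero eigenvalues and they are equal.

## III. Oblivious Policies

Since nodes have indices and a common clock, every fixed schedule is an admissible oblivious policy. Our benchmark therefore includes the centralized oblivious schedule of [1].

**Proposition 1.** For every $M$ and $\Sigma$, $\ \Psi/2\le\bar L\le\Psi$.

*Proof.* See Appendix A, which uses matrix analogues of the Lyapunov arguments for weighted age [12]. ∎

## IV. Non-oblivious Policies

### A. A Lower Bound for All Decentralized Policies

The ordered list of senders in $w$ slots can take about $M^w$ values. Counting these lists would lose a factor $\log M$. Decentralization allows a smaller count, because the order can be recomputed from the senders' own observations.

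Fix $k_0\ge0$ and divide slots $k_0+1,\dots,k_0+K$ into blocks of length $w$. A *certificate* specifies, for each block, an unordered set of at most $w$ listed nodes and a set of collision slots. The true certificate $C$ lists the successful senders and the actual collisions.

For any certificate $c$, define simulated outputs $H^c$ recursively:

- For $k\le k_0$, let $H^c(k)=H(k)$.
- In a collision slot of $c$, the output is "collision".
- In any other slot, evaluate the rules of the nodes listed for the current block, using their own observations and the past of $H^c$. Output the index and packet of the first listed node that transmits, or "idle" if there is none.

**Lemma 1.** There are at most $(2e(1+M/w))^K$ certificates, and $H^C=H$ up to slot $k_0+K$.

*Proof.* Each block admits at most $2^w\binom{M+w}{w}\le(2e(1+M/w))^w$ choices. In a slot without a collision, at most one node transmits, and $C$ lists it. The identity follows by induction on the slot. ∎

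Write $X=\sum_{l:\lambda_l>0}\sqrt{\lambda_l}Z_lu_l$, where the $u_l$ are orthonormal eigenvectors and the $Z_l$ are independent standard random walks. Let $\hat Z_l=\langle u_l,\hat X\rangle/\sqrt{\lambda_l}$. Then
$$\|X-\hat X\|^2\ge\sum_{l:\lambda_l>0}\lambda_l(Z_l-\hat Z_l)^2.\tag{1}$$
The next lemma shows that different time scales must share the information in one certificate.

**Lemma 2.** Let $S_1,\dots,S_J$ be disjoint sets of indices with positive eigenvalues. Let $w_1,\dots,w_J\ge1$ be powers of two with minimum $w$. Every full-feedback policy satisfies
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{m=1}^J\frac3{w_m^2}\,\mathbb E\|Z_{S_m}(k)-\hat Z_{S_m}(k)\|^2\ \ge\ \sum_{m=1}^J\frac{|S_m|}{w_m}-J-\log_2\!\big(2e(1+M/w)\big).$$

*Proof.* See Appendix B. ∎

**Theorem 1.** For every $M$ and $\Sigma$,
$$L_f\ \ge\ \frac{\Phi}{50000}\ \ge\ \frac{\Psi}{4\cdot10^5\,\log_2(8\rho)} .$$

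*Proof.* Appendix C applies Lemma 2 to each band, with one time scale per octave. ∎

**Remark 1.** The eigenvectors also matter. Suppose the nodes are $\rho$ exact copies of each of $M/\rho$ independent walks with variance $\sigma^2$. With full feedback, one node can simulate all its copies, reporting their internal collisions in its packet. Theorem 1 for the smaller system then shows that $L_f\asymp\sigma^2/\rho=\Psi$. Thus duplication gives only a bounded gain.

### B. Multiscale Error-based Thinning

We now attain the order $\Phi$ for generic loadings. Fix a bounded non-increasing function $f:(0,1]\to[0,\infty)$ that is not identically zero. Let $G$ be an $M\times M$ matrix with i.i.d. standard Gaussian entries and rows $a_i$, and put
$$\Sigma_M=\frac1MG\Lambda G^{\mathsf T},\qquad\Lambda=\operatorname{diag}\big(f(l/M)\big)_{l\le M}.\tag{2}$$
Thus $X=GV$, where $V$ is a random walk with increment covariance $\Lambda/M$. The matrix $G$ is drawn once and is known to everyone. Write $T(\delta)=\int_\delta^1f$. Define $s_q(f)$ and $\Phi(f)$ as in Definition 1, with integrals of $\sqrt f$ in place of normalized sums.

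The policy activates a node only when its errors are large on all time scales at once. A single packet then improves the estimate on every scale.

**Slot coding.** To attach a message $x\in\{0,\dots,F-1\}$ to a packet in a group of $F$ slots, a node transmits in slot $(x+U)\bmod F$. Here $U$ is a fresh uniform variable from the seed. Anyone who learns the sender and the slot recovers $x$. The chosen slots are i.i.d. uniform, whatever the messages are.

**Parameters.** Fix $J$ and $1\ge\delta_1\ge\dots\ge\delta_J>0$ such that
$$R_j:=500\cdot12^j\delta_j\quad\text{satisfies}\quad R_1+\dots+R_j\le j\quad\text{for all }j.\tag{3}$$
Define thresholds by $\Pr(|N|\ge\beta_j)=2^{-R_j}$, and put
$$\mu_j=\mathbb E\big[|N|\ \big|\ |N|\ge\beta_j\big],\qquad\kappa=4^{-J-1}2^{R_1+\dots+R_J}\le1 .$$
Let $P_j$ be the projection onto the first $\lfloor\delta_jM\rfloor$ coordinates.

**Time structure.** The policy restarts in every *period* of $12^J$ frames. A frame has $F=\lceil M/12^J\rceil$ polling slots and $F$ contention slots. In the polling slots, the nodes take turns delivering their samples from the start of the period.

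For $1\le j\le J$, divide the period into $12^j$ equal *level-$j$ windows*. Each window of level $j<J$ has twelve children, and the level-$J$ windows are the frames. A window $I$ is *served* during $I^+$, the second window after it on the same level, if $I^+$ lies in the period. It is *refined* once $I^+$ has ended. Its children are refined before $I^+$ starts.

**Scores.** Let $y_I$ be the increment of $V$ over $I$, divided by $\sqrt M$. Refinement produces an estimate $\hat y_I$. Put
$$\tilde y_I=\sum_{I'\text{ child of }I}\hat y_{I'},\qquad v_I=y_I-\tilde y_I,\qquad z_{i,I}=\langle a_i,v_I\rangle/\nu_I ,$$
with $\tilde y_I=0$ on level $J$. The constants $\nu_I$ and $n_I$ are defined below. Node $i$ can compute its score $z_{i,I}$ from its own increment and the public vector $\tilde y_I$. In each of the first two windows of a level, nothing is served on that level, and each node uses one independent standard Gaussian dummy score.

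**Algorithm 1: Multiscale error-based thinning (one period).**

1. Each node draws independent uniform labels $c_{i,1},\dots,c_{i,J}\in\{0,1,2\}$. It *participates* in frame $t$ if, for every $j$, the level-$j$ window containing $t$ has index congruent to $c_{i,j}$ modulo 3.
2. A participating node *qualifies* if its current score on every level $j$ has magnitude at least $\beta_j$ and a fresh coin of bias $\kappa$ succeeds.
3. A node is *active* only in the first frame in which it qualifies. It sends one contention packet in that frame and slot-codes the signs of its $J$ scores. This is possible once $F\ge2^J$.
4. Let $D_t$ be the set of successful contenders in frame $t$. When $I^+$ ends, for $I$ on level $j$, the receiver and all nodes compute
$$\hat y_I=\tilde y_I+\frac{\nu_I}{\mu_jn_IM}\,P_j\sum_{t\in I^+}\sum_{i\in D_t}\operatorname{sgn}(z_{i,I})\,a_i .\tag{4}$$

Step 4 is the only use of addressed acknowledgments.

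Let $\alpha_t$ be the probability that a node would be active in frame $t$ if all its scores were independent standard Gaussians. Define
$$n_t=\alpha_t\exp(-12^J\alpha_t),\qquad n_I=\sum_{t\in I^+}n_t .$$
Starting from $\nu_I^2=2\cdot12^{-J}T(0)$ on level $J$, define recursively
$$\bar\nu_I^2=2\cdot12^{-j}T(\delta_j)+\frac{\delta_j\nu_I^2}{\mu_j^2n_I},\qquad\nu_I^2=\sum_{I'\text{ child of }I}\bar\nu_{I'}^2\quad(j<J).\tag{5}$$
These constants do not depend on $M$.

### C. The NAEE and the Choice of Thresholds

**Lemma 3.** Fix $f$ and parameters satisfying (3). For every served window $I$ on level $j$, we have $\delta_j/(\mu_j^2n_I)\le1/24$. Moreover, the following limits hold in probability as $M\to\infty$, jointly over $G$, the sources and the seed:

- $\|y_I-\hat y_I\|\to\bar\nu_I$.
- If $I'$ is disjoint from $I$, then $\langle y_I-\hat y_I,y_{I'}\rangle\to0$. If $I'$ is also served, then $\langle y_I-\hat y_I,y_{I'}-\hat y_{I'}\rangle\to0$.

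*Proof.* See Appendix D. ∎

It remains to divide the budget (3) among the levels.

**Lemma 4.** There is a non-increasing sequence $(\delta_j)_{j\ge1}$ in $(0,1]$ that satisfies (3) and
$$\sum_{j\ge1}12^{-j}T(\delta_j)\le2^{24}\,\Phi(f).$$

*Proof.* See Appendix E. ∎

**Theorem 2.** There is an absolute constant $C_0$ with the following property. For every bounded non-increasing $f\ge0$ that is not identically zero, the covariance (2) satisfies
$$\frac{\Phi(\Sigma_M)}{50000}\le L_f\le L_a\le C_0\,\Phi(\Sigma_M),\qquad\Phi(\Sigma_M)\asymp\Phi(f),$$
with probability tending to one over $G$ as $M\to\infty$.

*Proof.* Appendix F sums the errors of Lemma 3 over the windows, applies Lemma 4, and compares the spectra of $\Sigma_M$ and $\Lambda$. ∎

**Remark 2.** For $M/d$ factors of equal strength, take $f=d\sigma^2\mathbf 1_{(0,1/d]}$. Then $\bar L\asymp\sigma^2/d$, while $L_a\asymp\sigma^2/(d\log 2d)$. For every profile in Theorem 2, unlimited packets and full feedback improve on addressed acknowledgments by at most an absolute factor.

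## V. Random Access Without Feedback

We now consider a standard model of sensors on a line. Here a logarithmic gain is available without any feedback. Each node slot-codes a summary of its recent increments, and the receiver uses the summary for that node's neighbors.

**Theorem 3.** Let $\Sigma_{ij}=\sigma^2e^{-|i-j|/\xi}$ for an integer $\xi\ge2$. Then
$$\limsup_{M\to\infty}L_c\le\frac{e\sigma^2(2+\ln\xi)}{\xi},\tag{6}$$
and this bound is approached by policies that use shared randomness and no feedback. For each $\xi$ and all sufficiently large $M$,
$$\bar L\asymp\frac{\sigma^2\ln^2\xi}{\xi},\qquad L_c\asymp L_f\asymp\frac{\sigma^2\ln\xi}{\xi},\qquad\rho\asymp\frac{\xi}{\ln^2\xi}.$$

*Proof.* See Appendix G. ∎

**Corollary 1.** As $\rho_0\to\infty$,
$$\sup\{\bar L/L_c:\ M\ge1,\ \rho(\Sigma)\le\rho_0\}=\Theta(\log\rho_0).$$
The same holds with $L_a$ or $L_f$ in place of $L_c$.

*Proof.* Proposition 1 and Theorem 1 give the upper bound. For the lower bound, take $\xi=\lfloor\rho_0\rfloor$ and $M$ large in Theorem 3. ∎

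## VI. Conclusion and Future Work

We bounded the error of every decentralized policy from below in terms of the spectrum of the sources. As $M\to\infty$, the bound gives the optimal order for Gaussian loadings with addressed acknowledgments, and for exponential correlation without feedback. The gain over oblivious policies is at most logarithmic in the redundancy, however many nodes there are, and this order is attained.

Three questions remain open. The first is whether Theorem 2 holds with collision feedback alone. The second is to determine the order for every choice of eigenvectors, which by Remark 1 requires more than the spectrum. The third is to find constants small enough to be informative at practical network sizes.

## Appendix A: Proof of Proposition 1

Let $s=\operatorname{tr}\Sigma^{1/2}$, and take inverses on the range of $\Sigma$. Given the seed, an oblivious policy delivers a deterministic sequence of scalar Gaussian observations. The error covariance of the optimal estimator therefore satisfies
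$$Q_1=\Sigma,\qquad Q_{k+1}=Q_k-v_kv_k^{\mathsf T}+\Sigma,\qquad v_kv_k^{\mathsf T}\preceq Q_k .$$

*Lower bound.* Put $B=\Sigma^{-1/4}Q\Sigma^{-1/4}$ and $U(Q)=s\operatorname{tr}B-\frac12\operatorname{tr}B^2\le Ms^2/2$. Let $u=\Sigma^{-1/4}v_k$, so that $B\succeq uu^{\mathsf T}$ at $Q=Q_k$. Subtracting $v_kv_k^{\mathsf T}$ lowers $U$ by
$$s\|u\|^2-u^{\mathsf T}Bu+\tfrac12\|u\|^4\le s\|u\|^2-\tfrac12\|u\|^4\le s^2/2 .$$
Adding $\Sigma$ then changes $U$ by $s^2-\operatorname{tr}Q_{k+1}+\frac12\operatorname{tr}\Sigma$. Hence
$$\operatorname{tr}Q_{k+1}\ge s^2/2+U(Q_k)-U(Q_{k+1}).$$
Averaging over $k$ and the seed gives $\bar L\ge\Psi/2$.

*Upper bound.* A current sample from a node with $Q_{ii}>0$ lowers $\operatorname{tr}(\Sigma^{-1/2}Q)$ by $(Q\Sigma^{-1/2}Q)_{ii}/Q_{ii}$. Schedule a node that maximizes this ratio. By Cauchy–Schwarz, the decrease is at least
$$\frac{\operatorname{tr}(Q\Sigma^{-1/2}Q)}{\operatorname{tr}Q}\ge\frac{\operatorname{tr}Q}{s}.$$
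Adding $\Sigma$ raises this nonnegative potential by $s$. The long-run average of $\operatorname{tr}Q_k$ is therefore at most $s^2$. The schedule is deterministic, so $\bar L\le\Psi$. ∎

## Appendix B: Proof of Lemma 2

Let $\bar w=\max_mw_m$, let $K$ be a multiple of $\bar w$, and let $0\le k_0<\bar w$. For $1\le n\le K/w_m$, put $k_{m,n}=k_0+nw_m$. The *cell* $(m,n)$ consists of the increments $Z_{S_m}(k)-Z_{S_m}(k-1)$ for $k_{m,n}-w_m<k\le k_{m,n}$.

Fix a certificate $c$, and let $\hat Z^c$ be the estimate computed from $H^c$. At most $w_m$ nodes are listed during the slots of cell $(m,n)$. Let $E\subseteq\mathbb R^{S_m}$ be the span of their loading vectors $(\sqrt{\lambda_l}u_l(i))_{l\in S_m}$. Let $P^\perp$ project onto $E^\perp$, and define
$$F^c_{m,n}=2^{\dim E^\perp}\exp\Big(-\frac3{2w_m}\big\|P^\perp\big(Z_{S_m}-\hat Z^c_{S_m}\big)(k_{m,n})\big\|^2\Big).$$

Let $\mathcal F$ be generated by the seed, all increments outside this cell, and the projections onto $E$ of the increments inside it. The outputs $H^c$ up to slot $k_{m,n}$ are $\mathcal F$-measurable. Indeed, nodes listed during the cell see its increments only through $E$, and earlier outputs do not involve these increments.

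The projection $\eta$ of the cell's total increment onto $E^\perp$ is $\mathcal N(0,w_mI)$ and is independent of $\mathcal F$. The vector in the exponent equals $\eta$ minus an $\mathcal F$-measurable vector. Since
$$\mathbb Ee^{-3(N-y)^2/2}=\tfrac12e^{-3y^2/8}\le\tfrac12\quad\text{for all }y,$$
we obtain $\mathbb E[F^c_{m,n}\mid\mathcal F]\le1$.

Order the cells by their right endpoints, breaking ties arbitrarily. Every factor preceding $F^c_{m,n}$ is $\mathcal F$-measurable, because it involves either other coordinates or a time no later than the start of this cell. Removing factors from last to first gives $\mathbb E\prod_{m,n}F^c_{m,n}\le1$.

The product for the true certificate is at most the sum of the products over all certificates. Lemma 1 and Jensen's inequality therefore give
$$\mathbb E\sum_{m,n}\log_2F^C_{m,n}\le K\log_2\big(2e(1+M/w)\big).$$
Since $\hat Z^C=\hat Z$ and $3/(2\ln2)<3$, we also have
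$$\log_2F^C_{m,n}\ge|S_m|-w_m-\frac3{w_m}\big\|\big(Z_{S_m}-\hat Z_{S_m}\big)(k_{m,n})\big\|^2 .$$

Combine these inequalities and average over $k_0$. A given time $k\le K+\bar w$ is a right endpoint on scale $m$ for at most a fraction $1/w_m$ of the offsets. Dividing by $K$ and letting $K\to\infty$ proves the lemma. ∎

## Appendix C: Proof of Theorem 1

For an index set $A$, let $\mathcal D(A)$ be the lower limit of the time average of $\sum_{l\in A}\lambda_l\mathbb E(Z_l-\hat Z_l)^2$, omitting zero eigenvalues. By (1), the values of $\mathcal D$ on disjoint sets sum to at most $M^2L^\pi$. The latest increment is independent of the estimate, so $\mathcal D(A)\ge\sum_{l\in A}\lambda_l$.

Fix $q$ with $s_q>0$ and put $J=2^q$. Call an octave $A_m\subseteq B_q$ *small* if $M2^{-m}<256J$, and *large* otherwise.

*Case 1: the small octaves carry at least half of $s_q$.* They contain fewer than $512J$ indices. By Cauchy–Schwarz,
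$$\mathcal D(B_q)\ge\frac{M^2s_q^2}{2048J}.$$

*Case 2: the large octaves carry more than half of $s_q$.* For each large octave with $\bar\lambda_m:=\max_{l\in A_m}\lambda_l>0$, put $S_m=A_{m+1}$. There are at most $J$ such sets, and
$$\lambda_l\ge\bar\lambda_m\ \text{ on }S_m,\qquad|A_m|\le3|S_m|,\qquad|S_m|\ge M2^{-m}/4 .$$
Hence $\Delta:=\sum_m|S_m|\bar\lambda_m^{1/2}\ge Ms_q/6$.

Put $\tau=\Delta/(64J)$, and let $w_m$ be the power of two in $[\tau\bar\lambda_m^{-1/2},2\tau\bar\lambda_m^{-1/2})$. Then
$$w_m\ge\frac{|S_m|}{64J}\ge\frac{M2^{-m}}{256J}\ge1 .$$
Since $m\le2J-1$, we have $M/w\le128J4^J$, and so $\log_2(2e(1+M/w))\le12J$. Also $\sum_m|S_m|/w_m\ge32J$, and $w_m^{-2}\le\lambda_l/\tau^2$ on $S_m$. Lemma 2 gives $3\mathcal D(\bigcup_mS_m)/\tau^2\ge19J$. Therefore
$$\mathcal D\Big(\bigcup_mS_m\Big)\ge6J\tau^2\ge\frac{M^2s_q^2}{24576J}.$$

Within each case, the sets used for different $q$ are disjoint. Summing over $q$ gives $2L^\pi\ge\Phi/24576$, which proves the first inequality.

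For the second, Cauchy–Schwarz shows that the indices $l\le M/(4\rho)$ contribute at most half of $\operatorname{tr}\Sigma^{1/2}$. Every other index lies in a band with $2^q\le\log_2(8\rho)$. Hence
$$\frac\Psi4\le\Big(\sum_{2^q\le\log_2(8\rho)}s_q\Big)^2\le2\log_2(8\rho)\,\Phi .\qquad∎$$

## Appendix D: Proof of Lemma 3

The numbers of frames, windows and label vectors are fixed as $M\to\infty$. Because slot coding produces i.i.d. uniform slots, we may treat each node's slot choice for each frame as drawn in advance.

**Step 1: an ideal system.** Let $\gamma_{i,I}\sim\mathcal N(0,1)$ and $g_i\sim\mathcal N(0,I_M)$ be mutually independent, and independent of $V$, the labels, the coins, the dummy scores and the slot choices. The *ideal system* runs steps 1–3 of Algorithm 1 with scores $\gamma_{i,I}$. Let $D_t^*$ be its set of successful contenders in frame $t$.

A node qualifies in frame $t$ with probability $3^{-J}2^{-\sum_jR_j}\kappa=12^{-J}/4$. Condition on this event. Consider the frames that share their windows with $t$ on exactly the levels $1,\dots,j$, where $0\le j<J$. Since 3 divides 12, the node participates in at most $4^{J-j}$ of them. It qualifies in each with conditional probability $\kappa2^{-(R_{j+1}+\dots+R_J)}$. By (3), the conditional probability that it qualifies in another frame is at most
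$$\sum_{j=0}^{J-1}4^{-j-1}2^{R_1+\dots+R_j}\le\frac12 .$$
Thus $12^J\alpha_t\in[1/8,1/4]$, and $n_I\ge12^{-j}/10$ on level $j$.

Let $\varphi$ be the standard Gaussian density. Since $\mu_j\ge\beta_j$, we have $2^{-R_j}=2\varphi(\beta_j)/\mu_j\ge2\varphi(\mu_j)/\mu_j$. Taking logarithms and using $\ln\mu\le(\mu^2-1)/2$ gives $\mu_j^2\ge R_j\ln2\ge R_j/2$. Consequently
$$\frac{\delta_j}{\mu_j^2n_I}\le\frac{20\cdot12^j\delta_j}{R_j}\le\frac1{24}.$$

The ideal nodes are i.i.d., and the active ones choose uniform slots, so $|D_t^*|/M\to n_t$. These sets depend on the scores only through the threshold indicators. Given those indicators, the scores are independent and symmetric, with bounded second moments. For $t\in I^+$, Chebyshev's inequality gives
$$\begin{aligned}\frac1M\sum_{i\in D_t^*}\operatorname{sgn}(\gamma_{i,I})\,\gamma_{i,I'}&\to\mu_jn_t\mathbf 1\{I'=I\},\\ \frac1M\sum_{i\in D_t^*}\operatorname{sgn}(\gamma_{i,I})\operatorname{sgn}(\gamma_{i,I'})&\to n_t\mathbf 1\{I'=I\}.\end{aligned}\tag{7}$$

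Define
$$\zeta_I=\frac{\nu_I}{\mu_jn_IM}\sum_{t\in I^+}\sum_{i\in D_t^*}\operatorname{sgn}(\gamma_{i,I})\,g_i,\qquad r_I=(1-P_j)y_I-P_j\zeta_I .$$
Given everything except the $g_i$, the $\zeta_I$ are jointly centered Gaussian with i.i.d. coordinates. The sets $D_t^*$ are disjoint. By (7), $M$ times the per-coordinate covariance of $\zeta_I$ and $\zeta_{I'}$ therefore tends to $\mathbf 1\{I=I'\}\nu_I^2/(\mu_j^2n_I)$.

The $y_I$ are independent of the $\zeta_I$ and have independent coordinates of variance $O(1/M)$. They are independent over disjoint windows, and $\|(1-P_j)y_I\|^2\to2\cdot12^{-j}T(\delta_j)$. Hence all the limits in the lemma hold with $r_I$ in place of $y_I-\hat y_I$. It remains to couple the two systems so that
$$\|y_I-\hat y_I-r_I\|=o_P(1).\tag{8}$$

**Step 2: revealing $G$ gradually.** Run the real system frame by frame. Suppose a participating node that has not yet been active needs a new score $z_{i,I}$. Orthonormalize $v_I$ against the vectors for which this node has already computed scores, obtaining a unit vector $u_I$. If the remainder is zero, choose any new orthogonal unit vector. Set $\langle a_i,u_I\rangle=\gamma_{i,I}$.

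When the node becomes active, or at the end of the period if it never does, complete its row as
$$a_i=g_i+\sum_{I'}\big(\gamma_{i,I'}-\langle g_i,u_{I'}\rangle\big)u_{I'},\tag{9}$$
where the sum runs over the windows it has scored.

Each $v_I$ is determined by $V$ and by quantities already revealed, since (4) uses only completed rows. The unrevealed component of a standard Gaussian row is conditionally standard Gaussian. This construction therefore gives $G$ its correct law, independently of $V$ and the policy's randomization.

Nodes with equal labels use the same vectors $u_I$ until they become active. Moreover, the windows scored by any one node are pairwise disjoint. To see this, let $I$ have index $n$ on level $j$. Its proper descendants are served inside the level-$j$ windows $n$ and $n+1$, whereas $I$ is served in window $n+2$. The label $c_{i,j}$ cannot match both.

**Step 3: induction over frames.** Assume (8) for all windows refined before frame $t$. For every window served up to frame $t$, the vector $v_I$ is either $y_I$ or a sum of such refined residuals. Step 1 and (5) show that $\|v_I\|\to\nu_I>0$, and that these vectors are asymptotically orthogonal over disjoint windows.

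It follows that $\|u_I-v_I/\nu_I\|=o_P(1)$ for every label vector. Let $\gamma_i$ collect the ideal scores of node $i$. Every real score computed so far satisfies
$$|z_{i,I}-\gamma_{i,I}|\le\epsilon_M\|\gamma_i\|,$$
where $\epsilon_M=o_P(1)$ does not depend on $i$.

Up to frame $t$, a node therefore has the same activation frame and signs in both systems, unless one of its ideal scores is within $\epsilon_M\|\gamma_i\|$ of $0$ or a threshold $\pm\beta_j$. There are $o_P(M)$ such nodes. This follows by replacing $\epsilon_M$ with a fixed $\epsilon$, applying the law of large numbers, and letting $\epsilon\to0$. Changing one node's action alters at most two successes in a frame. Thus the real and ideal success sets and signs differ in $o_P(M)$ entries.

Now suppose $I^+$ ends with frame $t$, and take a frame $t'\in I^+$. All nodes in $D_{t'}$ have the same labels and have scored the same windows. With $\theta_i=\operatorname{sgn}(z_{i,I})$, equation (9) gives
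$$\sum_{i\in D_{t'}}\theta_ia_i=\sum_{i\in D_{t'}}\theta_ig_i+\sum_{I'}u_{I'}\sum_{i\in D_{t'}}\theta_i\gamma_{i,I'}-\sum_{I'}u_{I'}\sum_{i\in D_{t'}}\theta_i\langle g_i,u_{I'}\rangle .$$
The set $D_{t'}$, the signs and the vectors $u_{I'}$ are determined before these $g_i$ are revealed. The last term therefore has norm $O_P(\sqrt M)$.

In the other two terms, replace the set and the signs by their ideal versions. The coefficient vector changes by $o_P(\sqrt M)$ in norm. The matrices with rows $g_i$ and $\gamma_i$ have operator norm $O_P(\sqrt M)$, so the total change is $o_P(M)$.

Apply (7), sum over $t'\in I^+$, and substitute in (4). This gives
$$\hat y_I=\tilde y_I+P_j(v_I+\zeta_I)+o_P(1).$$
Since the $\delta_j$ are non-increasing, $\tilde y_I$ lies in the range of $P_j$. Hence $(1-P_j)v_I=(1-P_j)y_I$, and (8) follows. ∎

## Appendix E: Proof of Lemma 4

For $m\ge1$ let $x_m=2^{-m}\sqrt{f(2^{-m})}$, and put $\bar x_q=\sum_{2^q\le m<2^{q+1}}x_m$. By monotonicity, $x_m$ is at most twice the integral of $\sqrt f$ over octave $m+1$. Thus $\bar x_q\le2(s_q(f)+s_{q+1}(f))$, and
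$$\sum_q2^{-q}\bar x_q^2\le24\,\Phi(f).$$

For $m$ in band $q$, put $h_m=1+2^qx_m/\bar x_q$, with $h_m=1$ if $\bar x_q=0$. Then
$$\sum_m\frac{x_m^2}{h_m}\le24\,\Phi(f),\qquad\sum_{m\le n}h_m\le3n .$$
Define
$$\tau_m=2^{18-m}/h_m,\qquad\delta_j=\max\{2^{1-m}:\tau_m\le12^{-j}\}.$$
Since $\tau_m\to0$, the sequence $\delta_j$ is well defined, positive and non-increasing.

Octave $m$ contributes at most $2^mx_m^2$ to $T(\delta_j)$, and it contributes only if $12^{-j}<\tau_m$. Therefore
$$\sum_j12^{-j}T(\delta_j)\le\sum_m2^{m+1}x_m^2\tau_m\le2^{19}\cdot24\,\Phi(f)\le2^{24}\Phi(f).$$

To verify (3), bound the maximum defining $\delta_j$ by a sum and split at $m=17j$:
$$\sum_{j'\le j}12^{j'}\delta_{j'}\le\sum_m2^{2-m}\min\{12^j,\tau_m^{-1}\}\le\frac{204j}{2^{18}}+4\cdot12^j2^{-17j}\le\frac j{500}.\qquad∎$$

## Appendix F: Proof of Theorem 2

The lower bound is Theorem 1. For the upper bound, choose $\delta_j$ by Lemma 4 and choose $J$ with $12^{-J}T(0)\le\Phi(f)$.

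Let $e_j$ be the largest $\bar\nu_I^2$ on level $j$. By (5) and Lemma 3,
$$e_j\le2\cdot12^{-j}T(\delta_j)+\tfrac12e_{j+1}\quad(j<J),\qquad e_J\le2\cdot12^{-J}\big(T(\delta_J)+T(0)/24\big).$$
Hence $\sum_je_j\le(2^{26}+1)\Phi(f)$.

At a frame boundary, including the end of a period, let $Y$ be the increment of $V/\sqrt M$ since the period began. Let $\hat Y$ be the sum of $\hat y_I$ over the maximal refined windows. These windows are disjoint and cover all elapsed frames except the last two at most. There are at most 36 on each level, since their unrefined parents are among three consecutive windows, and level 1 has only twelve windows. By Lemma 3, $\|Y-\hat Y\|^2$ converges in probability to a constant that is at most
$$\mathcal E:=36\sum_je_j+4\cdot12^{-J}T(0)=O(\Phi(f)).$$

For its output only, the receiver replaces $\hat Y$ by zero whenever $\|\hat Y\|>1+\sqrt{2T(0)}+\sqrt{\mathcal E}$. This happens with vanishing probability and makes $\|Y-\hat Y\|^2$ uniformly integrable. The convergence then holds in $L^1$, so
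$$\mathbb E\big[\|Y-\hat Y\|^2\mid G\big]\le\mathcal E+o_P(1).$$

Polling gives the receiver the exact value of $X$ at the start of the previous period. To this it adds $\sqrt M\,G$ times the sum of two estimates: the final $\hat Y$ of that period and the latest $\hat Y$ of the current period. The normalized increment within the current frame has mean square at most $2\cdot12^{-J}T(0)+o(1)$. Given $G$, the periods are identically distributed. Thus
$$L_a\le\frac{3\|G\|^2}M\big(2\mathcal E+2\cdot12^{-J}T(0)+o_P(1)\big).\tag{10}$$

We use the following bound [13, Corollary 5.35]. For $n\le M$, the singular values of an $M\times n$ standard Gaussian matrix lie in $[\sqrt M-\sqrt n-x,\sqrt M+\sqrt n+x]$ with probability at least $1-2e^{-x^2/2}$. With probability tending to one, it follows that $\|G\|^2\le5M$, and that the first $\lfloor M/2\rfloor$ columns of $G$ have least singular value at least $\sqrt M/4$.

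Then (10) gives $L_a=O(\Phi(f))$ with an absolute constant. By the min–max principle,
$$\lambda_l(\Sigma_M)\le5f(l/M)\ \text{ for all }l,\qquad\lambda_l(\Sigma_M)\ge f(l/M)/16\ \text{ for }l\le M/2 .$$
The second bound covers every band except $B_0$, and monotonicity gives $s_0(f)\le2s_1(f)$. The Riemann sums converge, and $f$ is bounded, so $\Phi(\Sigma_M)\asymp\Phi(f)$ with probability tending to one. ∎

## Appendix G: Proof of Theorem 3

**The policy.** Fix $\epsilon\in(0,1)$ and an integer $n$. Use frames of $F=\lfloor\epsilon M\rfloor$ slots, and let $Y_i(u)$ be the increment of $X_i$ over frame $u$.

In frame $t$, each node attempts independently with probability $F/M$. It quantizes each of $Y_i(t-1),\dots,Y_i(t-n)$ to $\lfloor F^{1/n}\rfloor$ levels and slot-codes the result. Its packet carries its current sample. Since $Y_i(u)/\sqrt F$ has a fixed Gaussian law, the quantizer can have mean square error $o(M)$.

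By slot coding, the success pattern is independent of the sources and i.i.d. across frames. Any $h$ given nodes all succeed in a frame with probability
$$\frac{F(F-1)\cdots(F-h+1)}{M^h}\Big(1-\frac hM\Big)^{M-h}\to p^h,\qquad p=\epsilon/e .$$
By inclusion–exclusion, the probability that none of them succeeds tends to $(1-p)^h$.

**The estimator.** During frame $t$, let $t_i$ be the last earlier frame in which node $i$ succeeded. If there is none, take $t_i=0$ with the sample $X_i(0)=0$. The receiver starts from that sample.

Consider each frame $u>t_i$ with $1\le g:=t-1-u\le n$. The receiver finds a nearest node $i'$ that succeeded in one of the $g$ frames $u+1,\dots,t-1$. If $d:=|i-i'|<\xi$, it adds the quantized value of $Y_{i'}(u)$. Otherwise it adds nothing. We take $d=\infty$ if no node succeeded.

**The error.** Quantization changes each node's root mean square error by $o(\sqrt M)$, so we may ignore it. Given the success pattern, different frames contribute independent centered errors:

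- Frames $t_i$, $t-1$ and $t$ contribute at most $3\sigma^2F$ in total.
- A frame with $g>n$ contributes $\sigma^2F$ if $u>t_i$. The expected total is at most $\sigma^2F\big((1-p)^n/p+o(1)\big)$.
- A frame with $1\le g\le n$ contributes at most $2\sigma^2F\min(d,\xi)/\xi$, since $\operatorname{Var}(W_i-W_{i'})\le2\sigma^2d/\xi$.

For a node at distance at least $\xi$ from both ends of the line,
$$\sum_{g=1}^n\mathbb E\min(d,\xi)\to\sum_{g=1}^n\sum_{h=1}^\xi(1-p)^{(2h-1)g}\le\sum_{h=1}^\xi\frac1{(2h-1)p}\le\frac{2+\ln\xi}{2p}.$$
There are at most $2\xi$ other nodes, each with error $O(M)$. All these bounds are uniform in time. Hence
$$\limsup_{M\to\infty}L_c\le3\epsilon\sigma^2+e\sigma^2(1-p)^n+\frac{e\sigma^2(2+\ln\xi)}\xi .$$
Letting $n\to\infty$ and then $\epsilon\to0$ proves (6).

**The orders.** Szegő's theorem [14] states that, for Hermitian Toeplitz matrices with a continuous symbol, the average of a continuous function of the eigenvalues converges to the average of that function of the symbol. With $a=e^{-1/\xi}$, it gives
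$$\sqrt\Psi\to\frac\sigma\pi\int_0^\pi\sqrt{\frac{1-a^2}{(1-a)^2+4a\sin^2(\omega/2)}}\,d\omega\ \asymp\ \frac\sigma{\sqrt\xi}\int_0^\pi\frac{d\omega}{\xi^{-1}+\omega}\ \asymp\ \frac{\sigma\ln\xi}{\sqrt\xi}.$$
This determines the order of $\rho=\sigma^2/\Psi$ and, by Proposition 1, the order of $\bar L$. Theorem 1 then bounds $L_f$ below by an absolute constant times $\sigma^2\ln\xi/\xi$, which matches (6). ∎
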